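# Rank-Free Trajectory Recovery for Linear Recursive Feature Machines and the Cost of Misaligned Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear recursive feature machine (lin-RFM) repeatedly fits a ridge predictor to one sample and rebuilds its features from that predictor. Cheng, Kiani, Lu and Radhakrishnan proved that, for isotropic inputs in dimension $d$ and a teacher of rank $r$, the trajectory computed from $n$ samples stays within $O(\sqrt{rd/n})$ of the population trajectory. We remove the dependence on the rank and extend the result to general input covariance. The relevant quantity is the numerical rank $k$ of the commutator of the covariance with the teacher's Gram matrix. When $k$ is bounded, the operator-norm error is $O(\sqrt{d/n})$ at all iterations, even for teachers of full rank. In general, moment errors are amplified by at most a polynomial in $k$, and by $O(\sqrt{1+k})$ after logarithmically many iterations. The exponent $1/2$ is optimal. For every $\gamma<1/2$ we construct Gaussian models with bounded condition number and teacher rank $r$ in which $n=r^\gamma d$ samples leave an error of constant size.

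## 1 Introduction

Recursive feature machines learn a representation from the average gradient outer product of a fitted predictor (Radhakrishnan et al., 2024). For linear predictors they are a form of iteratively reweighted least squares (IRLS) (Radhakrishnan et al., 2025). Each step is driven by the same sample, so one step can magnify the sampling error left by the previous ones.

Cheng et al. (2026) gave a bound on this effect that is uniform in time. Suppose the inputs are isotropic, the teacher has rank $r$, and the empirical moments have operator-norm error $\Delta_n$. In its strongest form, their theorem states that if $\sqrt r\,\Delta_n\le c$, then the empirical and population trajectories are within $C\sqrt r\,\Delta_n$ at every iteration. This calls for $n\gtrsim rd$ samples, which is $d^2$ at full rank. The constants come from a compactness argument and are not quantified. The authors ask for convergence and tracking bounds for a general covariance that reflect its spectrum and its alignment with the teacher.

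This leaves three questions:

1. **Rank.** *Does the rank of the teacher affect stability for isotropic inputs?*
2. **Covariance.** *What controls stability when the inputs are anisotropic?*
3. **Limits.** *Does $n\gg d$ always suffice?*

**Main contributions.** Let $\Sigma$ be the input covariance and $E$ the teacher. Let $k$ count the singular values of $\Sigma E^\top E-E^\top E\Sigma$ above a small threshold that does not depend on the dimension.

1. **Rank-free recovery.** If $k=0$, and in particular if $\Sigma=I$, Theorem 4 bounds the error by $C\Delta_n$ at all times and for every rank. Thus $n\gtrsim d$ samples suffice. The constant is polynomial in the remaining parameters.
2. **General covariance.** For any positive definite $\Sigma$, the same theorem gives the bound $C(1+k)^C\Delta_n$ at all times, and $C\sqrt{1+k}\,\Delta_n$ after $O(\log(1+k))$ steps. Proposition 3 gives a dimension-free convergence bound. Together they answer the question of Cheng et al.
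3. **A matching lower bound.** For Gaussian data, the error of the limiting predictor is $O(\sqrt{d/n}+\sqrt k\,d/n)$ (Corollary 6). Theorem 7 shows that the exponent $1/2$ is optimal here and in Theorem 4. Without alignment, $d/n\to0$ does not imply recovery.

**Relation to adjacent theory.** The recursion belongs to a family of algorithms for trace-norm regularization studied by Argyriou et al. (2008), Mohan and Fazel (2012), and Lai et al. (2013). Kümmerle et al. (2026) prove linear rates for constrained nuclear-norm IRLS under a null space property. These results concern a fixed dataset. Kaushik et al. (2024) describe trajectories of related algorithms that draw a fresh batch at each step. To our knowledge, the theorem of Cheng et al. is the best previous comparison of the empirical and population lin-RFM paths.

We use several earlier ideas. Lemma 9 starts from the entrywise derivative that Cheng et al. computed for $\Sigma=I$, and it refines their decomposition into blocks. Adding a direct summand to bring almost commuting matrices close to commuting ones is the absorption idea of Davidson (1985). Our lower bound was motivated by Magajna (2013), who showed that maps $X\mapsto\sum_jA_jXA_j$ with positive coefficients can have spectrum outside $[0,\infty)$ in infinite dimensions. We prove the versions we need.

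**Organization.** Sections 2 and 3 set up the recursion and its endpoint. Section 4 treats the population path, Section 5 states the recovery theorem, and Section 6 states the lower bound. Appendices A and B contain the remaining proofs.

## 2 Regularized lin-RFM with general covariance

Write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $[A,B]=AB-BA$. A *moment pair* is $\pi=(S,\Gamma)$, with $S\in\mathbb R^{d\times d}$ positive definite and $\Gamma\in\mathbb R^{p\times d}$. Either norm of a pair is the sum of the norms of its components. For $\lambda,\epsilon>0$, regularized lin-RFM is the recursion
$$
B_0=I,\qquad F_t=\Gamma\,(S+\lambda B_t^{-2})^{-1},\qquad B_{t+1}=(F_t^\top F_t+\epsilon I)^{1/4}.\tag{1}
$$
We write $F_t(\pi)$ when the pair matters, and set $H_t=B_t^2$. Define
$$
\mathsf H(F)=(F^\top F+\epsilon I)^{1/2},\qquad \mathsf F_\pi(H)=\Gamma(S+\lambda H^{-1})^{-1},\qquad \mathsf W(F)=(S+\lambda\mathsf H(F)^{-1})^{-1}.
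$$
Then $F_{t+1}=T_\pi(F_t)$, where $T_\pi=\mathsf F_\pi\circ\mathsf H=\Gamma\,\mathsf W$.

The empirical path $(B_t,F_t)$ and the population path $(\bar B_t,\bar F_t)$ use the pairs
$$
\pi_n=(S_n,\Gamma_n)=\Big(\frac1n\sum_ix_ix_i^\top,\ \frac1n\sum_iy_ix_i^\top\Big),\qquad \bar\pi=(\Sigma,E\Sigma)=(\mathbb E\,xx^\top,\ \mathbb E\,yx^\top).
$$
Thus $E$ is the best linear predictor, which is the teacher when $y=Ex+\xi$ and $\mathbb E[\xi\mid x]=0$. The moment error is $\Delta_n=\|\pi_n-\bar\pi\|$.

**Constants.** Fix $\Lambda\ge2$ with $\lambda,\epsilon\in[\Lambda^{-1},\Lambda]$, and let
$$
\mathcal P_\Lambda=\{(S,\Gamma):\ \Lambda^{-1}I\preceq S\preceq\Lambda I,\ \|\Gamma\|\le\Lambda\}.
$$
For such pairs, $\|F_t\|\le\Lambda^2$. A constant is *polynomial* if it depends only on $\Lambda$ and is at most $\Lambda^a$ for an absolute exponent $a$. Outside Section 6 and Appendix B, the quantities $C$, $1/c$ and $1/(1-\rho)$, with $\rho\in[1/2,1)$, are polynomial and may increase from line to line. They never depend on $d$, $p$ or a rank.

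## 3 Optimization endpoint and global convergence

The recursion decreases the objective
$$
J_\pi(F)=\tfrac12\operatorname{tr}(FSF^\top)-\langle\Gamma,F\rangle+\lambda\operatorname{tr}\mathsf H(F),\qquad \nabla J_\pi(F)=F\,\mathsf W(F)^{-1}-\Gamma .
$$
The function $\operatorname{tr}\mathsf H(F)$ is the trace norm of $F$ stacked on $\sqrt\epsilon I$, so it is convex. Hence $J_\pi$ is $\lambda_{\min}(S)$-strongly convex. Its minimizer $F_\star=F_\star(\pi)$ is the only fixed point of $T_\pi$. Set $B_\star=\mathsf H(F_\star)^{1/2}$. The standard majorization argument gives a global rate.

**Proposition 1 (Global descent).** *Let $\kappa=\lambda/(\lambda+\sqrt\epsilon\,\lambda_{\min}(S))$. For every $F$,*
$$
J_\pi(T_\pi F)-J_\pi(F_\star)\le\kappa\,\big(J_\pi(F)-J_\pi(F_\star)\big).
$$
*In particular, $F_t\to F_\star$ and $B_t\to B_\star$.*

*Proof.* Put $g=\nabla J_\pi(F)$ and $W=\mathsf W(F)$. Convexity, and the inequality $\operatorname{tr}X^{1/2}\le\frac12\operatorname{tr}(XH^{-1}+H)$ with $H=\mathsf H(F)$, give
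$$
\tfrac12\operatorname{tr}(ZSZ^\top)\le J_\pi(F+Z)-J_\pi(F)-\langle g,Z\rangle\le\tfrac12\operatorname{tr}(ZW^{-1}Z^\top).
$$
By the left inequality, $J_\pi(F)-J_\pi(F_\star)\le\frac12\operatorname{tr}(gS^{-1}g^\top)$. Since $T_\pi F=F-gW$, the right inequality shows that one step decreases $J_\pi$ by at least $\frac12\operatorname{tr}(gWg^\top)$. Finally, $W\succeq(S+\lambda\epsilon^{-1/2}I)^{-1}\succeq(1-\kappa)S^{-1}$. ∎

## 4 Population dynamics and alignment

Call a pair *aligned* if $S$ commutes with $\Gamma^\top\Gamma$. For $\bar\pi$ this means $[\Sigma,E^\top E]=0$. The scalar description of Cheng et al. extends to such pairs. Set $\kappa_0=(1+\Lambda^{-3})^{-1}$.

**Proposition 2 (Aligned path).** *Let $\pi\in\mathcal P_\Lambda$ be aligned. In an orthonormal basis where $S=\operatorname{diag}(s_i)$ and $\Gamma^\top\Gamma=\operatorname{diag}(g_i^2)$, we have $H_t=\operatorname{diag}(h_t(s_i,g_i))$, where*
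$$
h_0=1,\qquad h_{t+1}=\Big[\epsilon+\Big(\frac{g\,h_t}{s\,h_t+\lambda}\Big)^2\Big]^{1/2}.
$$
*For $(s,g)\in[\Lambda^{-1},\Lambda]\times[0,\Lambda]$, the sequence $h_t$ is monotone, lies in $[\Lambda^{-1},2\Lambda^2]$, and satisfies $|h_{t+1}-h_t|\le C\kappa_0^t$. Each $h_t$ is $C$-Lipschitz in $(s,g)$.*

*Proof.* The formula and the range follow by induction. On this range,
$$
\frac{\partial\log h_{t+1}}{\partial\log h_t}=\Big(1-\frac{\epsilon}{h_{t+1}^2}\Big)\frac{\lambda}{sh_t+\lambda}\in[0,\kappa_0].
$$
So the update is a nondecreasing contraction in $\log h$, which gives monotonicity and the decay of the increments. It is also $C$-Lipschitz in $(s,g)$. Summing a geometric series gives the last claim. ∎

For a general pair the eigenvectors move. We measure the failure of alignment by the *misalignment rank*
$$
k(\delta)=\#\{\text{singular values of }[\Sigma,E^\top E]\text{ larger than }\delta\}.
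$$
It satisfies
$$
k(\delta)\le\min\Big\{2\operatorname{rank}E,\ \ 2\min_{s\in\mathbb R}\operatorname{rank}(\Sigma-sI),\ \ \delta^{-2}\big\|[\Sigma,E^\top E]\big\|_F^2\Big\}.\tag{2}
$$

**Proposition 3 (Dimension-free population convergence).** *There is a polynomial constant $C$ such that, for $\bar\pi\in\mathcal P_\Lambda$, $k=k(1/C)$ and all $t\ge0$,*
$$
\max\{\|\bar B_t-\bar B_\star\|,\ \|\bar F_t-\bar F_\star\|\}\le C(1+k)^Ce^{-t/C}.
$$

Proposition 1 alone does not give this, because the initial objective gap can be of order $d$ even when $k=0$. The proof is in Appendix A.

## 5 Finite-sample trajectory recovery at any rank

**Theorem 4 (Uniform stability for any rank and covariance).** *There is a polynomial constant $C$ with the following property. Let $\bar\pi\in\mathcal P_\Lambda$ and $k=k(1/C)$. Suppose $\pi_n\in\mathcal P_{2\Lambda}$, which holds whenever $\Delta_n\le1/(2\Lambda)$. Then, for all $t\ge0$,*
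$$
\max\{\|B_t-\bar B_t\|,\ \|F_t-\bar F_t\|\}\le C\Big(\sqrt{1+k}+(1+k)^Ce^{-t/C}\Big)\Delta_n.\tag{3}
$$
*In particular, if $\|[\Sigma,E^\top E]\|\le1/C$, the left side is at most $2C\Delta_n$ for every $t$ and every rank of $E$.*

The theorem is deterministic and applies to any two pairs in the stated classes. Taking $\Sigma=I$ gives the main theorem of Cheng et al. without its rank hypothesis. By (2), the bound is also $O(\Delta_n)$ for any covariance when the teacher has bounded rank or bounded Frobenius norm. The same holds for any teacher when the covariance has a bounded number of spikes.

**From aligned pairs to general pairs.** Along an aligned path, the linearized update multiplies each matrix entry by a scalar. We group coordinates with nearly equal $(s_i,g_i)$. On each resulting block the update is almost a scalar multiple of the identity, and the number of blocks does not depend on the dimension. This gives stability in operator norm.

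After adding a direct summand, a general pair differs from an almost aligned one by $O(\sqrt k)$ in Frobenius norm. We use the response of the almost aligned path as a prediction for the true response. The prediction has Frobenius-norm residuals that depend only on $k$, and convexity keeps them from accumulating.

For $\eta\in(0,1)$, put
$$
\alpha=\sqrt{\frac{d+p+\log(1/\eta)}{n}}.
$$

**Corollary 5 (Sub-Gaussian sample complexity).** *Let $w_i=(x_i,y_i)$ be independent with common population pair $\bar\pi\in\mathcal P_\Lambda$, and suppose $\|\langle u,w_i\rangle\|_{\psi_2}\le\Lambda$ for all unit vectors $u$. There is a polynomial constant $C$ such that, if $\alpha\le1/C$, then with probability at least $1-\eta$ the bound (3) holds for all $t$, with $\alpha$ in place of $\Delta_n$ and $k=k(1/C)$.*

The noise may depend on the input here. For Gaussian data, the factor $\sqrt k$ affects the endpoint only at second order.

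**Corollary 6 (Gaussian endpoint).** *If in addition the $w_i$ are i.i.d. centered Gaussian vectors, then $C$ can be chosen so that, for $\alpha\le1/C$ and with probability at least $1-\eta$,*
$$
\max\{\|B_\star-\bar B_\star\|,\ \|F_\star-\bar F_\star\|\}\le C\big(\alpha+\sqrt k\,\alpha^2\big).
$$

## 6 Error amplification without alignment

**Theorem 7 (The exponent $1/2$ is optimal).** *For every $\gamma\in(0,1/2)$ there are $\Lambda\ge2$, $\lambda,\epsilon\in[\Lambda^{-1},\Lambda]$ and $c,C>0$ such that the following hold for infinitely many $r$.*

*(a) There are $\bar\pi,\pi_n\in\mathcal P_\Lambda$ with $\operatorname{rank}E=r$, $S_n=\Sigma$ and $\Delta_n\le Cr^{-\gamma}$, for which*
$$
\min\{\|B_\star-\bar B_\star\|,\ \|F_\star-\bar F_\star\|\}\ge c.\tag{4}
$$

*(b) For every $d\ge3r$ there is a model $y=Ex+\xi$ with $p=\operatorname{rank}E=r$ and independent centered Gaussian $x$ and $\xi$, satisfying the distributional assumptions of Corollary 6, with the following property. If $n,d\to\infty$ with $n/d\to r^\gamma$, then (4) holds with probability tending to one.*

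Since the paths converge, (4) also bounds the supremum of the error over $t$ from below. Since $k\le2r$, no smaller power of $k$ can replace the square root in Theorem 4 or Corollary 6, however the constants depend on $\Lambda$.

In both parts $\Sigma$ has at most four distinct eigenvalues, none depending on $r$. The noise in (b) is not required to be isotropic. The construction indexes the outputs by the vertices of a tree. A small perturbation spread over the leaves produces a response that grows geometrically toward the root.

## 7 Discussion

Within a fixed range of spectra and regularization parameters, the amplification of sampling error by lin-RFM is bounded in terms of misalignment alone. Aligned models need $O(d+p)$ samples for a given accuracy. Misaligned models can need almost $\sqrt k$ times as many. Two questions remain.

1. **The initial phase.** During the first $O(\log(1+k))$ iterations, our exponent of $k$ depends on $\Lambda$. We do not know whether $1/2$ holds there too.
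2. **Vanishing regularization.** We have not optimized the powers of $\Lambda$. Their best values would determine how fast $\lambda$ and $\epsilon$ may decrease with $n$.

## References

- A. Argyriou, T. Evgeniou, M. Pontil. Convex multi-task feature learning. *Machine Learning* 73, 2008.
- A. Cheng, B. T. Kiani, Y. M. Lu, A. Radhakrishnan. Exact dynamics and finite-sample trajectory recovery of linear recursive feature machines. arXiv:2610.09196, 2026.
- K. R. Davidson. Almost commuting Hermitian matrices. *Math. Scand.* 56, 222–240, 1985.
- C. Kaushik, J. Romberg, V. Muthukumar. Precise asymptotics of reweighted least-squares algorithms for linear diagonal networks. *NeurIPS*, 2024.
- C. Kümmerle, T. Masak, D. Stöger. Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765, 2026.
- M.-J. Lai, Y. Xu, W. Yin. Improved iteratively reweighted least squares for unconstrained smoothed $\ell_q$ minimization. *SIAM J. Numer. Anal.* 51, 2013.
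- B. Magajna. Sums of products of positive operators and spectra of Lüders operators. *Proc. Amer. Math. Soc.* 141, 2013. arXiv:1108.4105.
- V. A. Marchenko, L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mat. Sb.* 72, 1967.
- K. Mohan, M. Fazel. Iterative reweighted algorithms for matrix rank minimization. *JMLR* 13, 2012.
- A. Radhakrishnan, D. Beaglehole, P. Pandit, M. Belkin. Mechanism for feature learning in neural networks and backpropagation-free machine learning models. *Science* 383, 2024.
- A. Radhakrishnan, M. Belkin, D. Drusvyatskiy. Linear recursive feature machines provably recover low-rank matrices. *PNAS* 122, 2025.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. Proofs for uniform stability

**Roadmap.** Section A.1 records derivative bounds. Sections A.2 and A.3 treat aligned pairs and their operator-norm neighborhoods. Section A.4 extends the estimates to perturbations of any size in Frobenius norm. Section A.5 reduces every pair to that case, and Section A.6 treats random data.

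### A.1 Mixed-norm calculus

Fix a polynomial constant $M$. We work on the convex domain given by $\pi\in\mathcal P_M$, $\|F\|\le M$ and $M^{-1}I\preceq H\preceq MI$.

**Lemma 8 (Derivative bounds).** *Let $\Phi$ be one of $\mathsf H$, $\mathsf H^{1/2}$, $\mathsf F$, $\mathsf W$, $T$, $\mathsf H\circ\mathsf F$, $\nabla J$, viewed as a function of the pair and the matrix argument jointly. Let $\|\cdot\|_\bullet$ be the operator norm or the Frobenius norm. On the domain,*
$$
\|D\Phi[v]\|_\bullet\le C\|v\|_\bullet,\qquad \|D^2\Phi[v,w]\|_\bullet\le C\|v\|_\bullet\|w\|.
$$
*Consequently, whenever the four arguments lie in the domain,*
$$
\|\Phi(u+v+w)-\Phi(u+v)-\Phi(u+w)+\Phi(u)\|_F\le C\|v\|_F\|w\|.\tag{5}
$$

*Proof.* By the chain rule, the two bounds are preserved under composition. Since $\|AXB\|_\bullet\le\|A\|\|X\|_\bullet\|B\|$, they hold for sums, transposes, products of bounded matrices, and inverses of matrices $X\succeq cI$. For the square root at $X\succeq cI$, put
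$$
\mathcal R(V)=\int_0^\infty e^{-s\sqrt X}\,Ve^{-s\sqrt X}\,ds,
$$
so that $\|\mathcal R(V)\|_\bullet\le C\|V\|_\bullet$. Differentiating $\sqrt X\sqrt X=X$ shows that the first two derivatives are $\mathcal R(V)$ and $-\mathcal R\big(\mathcal R(V)\mathcal R(V')+\mathcal R(V')\mathcal R(V)\big)$. So the bounds hold for the square root as well. Each $\Phi$ is built from a bounded number of these operations. Integrating $D^2\Phi$ over the parallelogram gives (5). ∎

### A.2 The linearized update along an aligned path

**Lemma 9 (Rank-free linear stability).** *Let $\pi\in\mathcal P_\Lambda$ be aligned and $A_t=DT_\pi(F_t(\pi))$. For $t>s\ge0$ and every $Z$,*
$$
\|A_{t-1}\cdots A_sZ\|\le C\rho^{t-s}\|Z\|.
$$

*Proof.* Let $\mathcal K_t=D(\mathsf H\circ\mathsf F_\pi)(H_t)$, acting on symmetric matrices. Then
$$
A_{t-1}\cdots A_s=D\mathsf F_\pi(H_t)\,\mathcal K_{t-1}\cdots\mathcal K_{s+1}\,D\mathsf H(F_s),
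$$
so it suffices to bound products of the $\mathcal K_t$. These depend on $\Gamma$ only through $\Gamma^\top\Gamma$. We may therefore take $S=\operatorname{diag}(s_i)$ and $\Gamma=\operatorname{diag}(g_i)$ with $g_i\ge0$.

*Entries.* Write $h_i$ and $h_i^+$ for the entries of $H_t$ and $H_{t+1}$. Put $Q=H_{t+1}^2-\epsilon I$ and $N=\lambda(SH_t+\lambda I)^{-1}$. Differentiating $H_{t+1}^2=\mathsf F_\pi(H_t)^\top\mathsf F_\pi(H_t)+\epsilon I$ gives
$$
H_{t+1}\mathcal K_t(X)+\mathcal K_t(X)H_{t+1}=QH_t^{-1}XN+NXH_t^{-1}Q.
$$
We have $0\le Q_{ii}\le(h_i^+)^2$ and $0\le N_{ii}\le\kappa_0$. Thus $\mathcal K_t$ multiplies $X_{ij}$ by the nonnegative number
$$
\frac{Q_{ii}N_{jj}/h_i+Q_{jj}N_{ii}/h_j}{h_i^++h_j^+}\le\kappa_0\max\Big\{\frac{h_i^+}{h_i},\frac{h_j^+}{h_j}\Big\}\le\kappa_0\,a_t(s_i,g_i)\,a_t(s_j,g_j),\tag{6}
$$
where $a_t=\max\{1,h_{t+1}/h_t\}$. Since $h_t$ is monotone, $\prod_ta_t\le2\Lambda^2$.

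*Blocks.* Split $[\Lambda^{-1},\Lambda]\times[0,\Lambda]$ into $q\le C\nu^{-2}$ cells of diameter at most $\nu$, and choose one point in each cell. Let $\pi^\sharp$ be obtained by moving each $(s_i,g_i)$ to the chosen point of its cell. Proposition 2 gives $\|H_t-H_t^\sharp\|\le C\nu$. By Lemma 8,
$$
\|(\mathcal K_t-\mathcal K_t^\sharp)X\|\le C_1\nu\|X\|
$$
for a polynomial constant $C_1$. Fix $\nu=(1-\kappa_0)/(2C_1)$.

Let $\mathcal I,\mathcal J$ be the index sets of two cells. Both $\mathcal K_t$ and $\mathcal K_t^\sharp$ act entrywise, so both preserve the symmetric matrices supported on $(\mathcal I\times\mathcal J)\cup(\mathcal J\times\mathcal I)$. On this space $\mathcal K_t^\sharp$ is multiplication by a single scalar, which obeys (6). Hence, on this space,
$$
\|\mathcal K_tX\|\le\tfrac{1+\kappa_0}{2}\,a_t(\mathcal I)\,a_t(\mathcal J)\,\|X\|,
$$
with $a_t$ evaluated at the chosen points. A product of $j$ consecutive maps therefore has norm at most $4\Lambda^4\big(\frac{1+\kappa_0}2\big)^j$ there. Every symmetric $X$ is a sum of at most $q^2\le C$ such pieces, each of norm at most $\|X\|$. ∎

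### A.3 Almost aligned pairs

**Lemma 10 (Stability in a fixed neighborhood).** *There is $\delta_0\in[c,1/(2\Lambda)]$ with the following property. If $\pi_0\in\mathcal P_\Lambda$ is aligned and $\pi,\pi'$ are within $\delta_0$ of $\pi_0$ in operator norm, then for all $t$,*
$$
\|F_t(\pi)-F_t(\pi')\|\le C\|\pi-\pi'\|,\qquad\|F_t(\pi)-F_\star(\pi)\|\le C\rho^t.
$$

*Proof.* Take $A_t$ and $\rho$ from Lemma 9 for $\pi_0$. Define the norms
$$
\|Z\|_{(s)}=\sup_{t\ge s}\rho^{s-t}\|A_{t-1}\cdots A_sZ\|,
$$
where the empty product is the identity. Then $\|Z\|\le\|Z\|_{(s)}\le C\|Z\|$ and $\|A_sZ\|_{(s+1)}\le\rho\|Z\|_{(s)}$. Put $\rho_1=(1+\rho)/2$. By Lemma 8 there is $c_0\ge c$ such that
$$
\|T_\pi F-T_{\pi'}F'\|_{(t+1)}\le\rho_1\|F-F'\|_{(t)}+C\|\pi-\pi'\|\tag{7}
$$
whenever $\pi,\pi'$ are within $c_0$ of $\pi_0$ and $F,F'$ are within $c_0$ of $F_t(\pi_0)$.

We also have $\|F_0(\pi)-F_0(\pi')\|\le C\|\pi-\pi'\|$. Apply (7) inductively with $\pi'=\pi_0$. For small enough $\delta_0$, this gives $\|F_t(\pi)-F_t(\pi_0)\|\le C\delta_0\le c_0/2$ for all $t$. Thus (7) applies along any two paths in the statement, which proves the first claim.

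By Proposition 2, there is $t_1\in[1,C]$ with $\|F_{t+1}(\pi_0)-F_t(\pi_0)\|\le c_0/2$ for $t\ge t_1$. For such $t$, apply (7) to $F_{t+1}(\pi)$ and $F_t(\pi)$ with $\pi'=\pi$. Summing the increments gives
$$
\|F_t(\pi)-F_\star(\pi)\|\le C\min\{1,\rho_1^{t-t_1}\}\le eC\max\{\rho_1,e^{-1/t_1}\}^t.\qquad∎
$$

### A.4 Perturbations in Frobenius norm

The next lemma compares a path with an approximate path. The approximate path must eventually be almost stationary in operator norm, but the two paths need not be close.

**Lemma 11 (Comparison with an approximate path).** *There is $c_1\ge c$ with the following property. Let $\pi\in\mathcal P_{2\Lambda}$ and $\|\tilde F_t\|\le12\Lambda^2$ for all $t$. Suppose that*
$$
\|\nabla J_\pi(\tilde F_t)\|+\|\tilde F_{t+1}-\tilde F_t\|\le c_1\qquad(t\ge t_0).\tag{8}
$$
*Suppose also that $\|F_0(\pi)-\tilde F_0\|_F\le\beta$ and that $b_t:=\|\tilde F_{t+1}-T_\pi\tilde F_t\|_F\le\beta_0+\beta\rho^t$ for all $t$. Then, with a larger $\rho$,*
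$$
\|F_t(\pi)-\tilde F_t\|_F\le C\beta_0+C^{t_0+1}(\beta_0+\beta)\rho^t\qquad(t\ge0).
$$

*Proof.* Let $F_t=F_t(\pi)$ and $Z_t=F_t-\tilde F_t$. Lemma 8 gives $\|Z_{t+1}\|_F\le C\|Z_t\|_F+b_t$. So $\|Z_t\|_F\le C^{t_0+1}(\beta_0+\beta)$ for $t\le t_0$.

For later times, define $v\ge0$ by
$$
v(F,Z)^2=J_\pi(F+Z)-J_\pi(F)-\langle\nabla J_\pi(F),Z\rangle=\int_0^1\langle\nabla J_\pi(F+sZ)-\nabla J_\pi(F),Z\rangle\,ds.
$$
On the domain, strong convexity and Lemma 8 give $c\|Z\|_F\le v\le C\|Z\|_F$ and $\|\nabla_Z(v^2)\|_F\le C\|Z\|_F$. Hence $v$ is $C$-Lipschitz in $Z$ for the Frobenius norm. Applying (5) inside the integral gives
$$
v(F',Z)\le(1+C\|F'-F\|)\,v(F,Z).
$$

Fix $t\ge t_0$. Let $g=\nabla J_\pi(\tilde F_t)$ and $\tilde\pi=(S,\Gamma+g)$. The minimizer of $J_{\tilde\pi}$ is $\tilde F_t$, and its objective gap at $\tilde F_t+Z$ is $v(\tilde F_t,Z)^2$. By Proposition 1,
$$
v(\tilde F_t,\,T_{\tilde\pi}F_t-\tilde F_t)\le\sqrt\kappa\;v(\tilde F_t,Z_t),\qquad 1-\kappa\ge c.
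$$
Since $T_{\tilde\pi}=T_\pi+g\mathsf W$ fixes $\tilde F_t$,
$$
T_\pi F_t-T_\pi\tilde F_t=(T_{\tilde\pi}F_t-\tilde F_t)-g\big(\mathsf W(F_t)-\mathsf W(\tilde F_t)\big).
$$
The last term has Frobenius norm at most $Cc_1\|Z_t\|_F$. With $v_t=v(\tilde F_t,Z_t)$, these estimates combine to
$$
v_{t+1}\le(1+Cc_1)\big((\sqrt\kappa+Cc_1)v_t+Cb_t\big).
$$
Choose $c_1$ so that the coefficient of $v_t$ is at most $(1+\sqrt\kappa)/2$, and iterate from $t_0$. The factor $\rho^{-t_0}\le2^{t_0}$ is absorbed into $C^{t_0+1}$. ∎

**Proposition 12 (Frobenius perturbations of almost aligned pairs).** *Let $\pi,\pi_0\in\mathcal P_\Lambda$ with $\pi_0$ aligned. Suppose that for some pair $\pi^\circ$ and integer $k\ge0$,*
$$
\|\pi^\circ-\pi_0\|\le\delta_0/2,\qquad\|\pi-\pi^\circ\|_F\le C\sqrt k.\tag{9}
$$
*Then $\|F_t(\pi)-F_\star(\pi)\|\le C(1+k)^C\rho^t$. Moreover, for every $\pi'\in\mathcal P_{2\Lambda}$,*
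$$
\|F_t(\pi')-F_t(\pi)\|\le C\big(\sqrt{1+k}+(1+k)^C\rho^t\big)\|\pi'-\pi\|.
$$

*Proof.* Let $\Delta=\|\pi'-\pi\|$. All predictors are bounded, so we may assume $\Delta\le c$ for a small $c\le\delta_0/2$. If $k=0$, Lemma 10 applies directly. Assume $k\ge1$, and write $F_t$ and $F_t^\circ$ for the paths of $\pi$ and $\pi^\circ$.

*Convergence.* Lemma 8 gives $\|\nabla J_\pi(F_\star^\circ)\|_F\le C\sqrt k$. By strong convexity, $\|F_\star-F_\star^\circ\|_F\le C\sqrt k$. Take
$$
\tilde F_t=F_\star+F_t^\circ-F_\star^\circ .
$$
Apply (5) to $T$ with
$$
u=(\pi^\circ,F_\star^\circ),\qquad v=(\pi-\pi^\circ,\ F_\star-F_\star^\circ),\qquad w=(0,\ F_t^\circ-F_\star^\circ).
$$
The left side of (5) is exactly the residual $b_t$. Lemma 10 therefore gives $b_t\le C\sqrt k\,\rho^t$. Also $\|F_0-\tilde F_0\|_F\le C\sqrt k$. Since $\|\tilde F_t-F_\star\|\le C\rho^t$, condition (8) holds with $t_0\le C$. As $k\ge1$, Lemma 11 gives $\|F_t-\tilde F_t\|_F\le(1+k)^C\rho^t$. This proves the first claim, and also
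$$
\|F_t-F_t^\circ\|_F\le C\sqrt k+(1+k)^C\rho^t.\tag{10}
$$

*Tracking.* Let $D_t=F_t(\pi^\circ+\pi'-\pi)-F_t^\circ$. By Lemma 10, $\|D_t\|\le C\Delta$. Now take $\tilde F_t=F_t+D_t$ as an approximate path for $\pi'$. Apply (5) to $T$ with
$$
u=(\pi^\circ,F_t^\circ),\qquad v=(\pi-\pi^\circ,\ F_t-F_t^\circ),\qquad w=(\pi'-\pi,\ D_t).
$$
By (10),
$$
\|\tilde F_{t+1}-T_{\pi'}\tilde F_t\|_F\le\big(C\sqrt k+(1+k)^C\rho^t\big)\Delta.
$$
Applying (5) to $\pi\mapsto\mathsf F_\pi(I)$ gives $\|F_0(\pi')-\tilde F_0\|_F\le C\sqrt k\,\Delta$.

By the first claim, $\|\tilde F_t-F_\star\|\le C\Delta+(1+k)^C\rho^t$. Since $\Delta\le c$, condition (8) holds for $\pi'$ with $t_0\le C\log(1+k)$. The factor $C^{t_0+1}$ is then a polynomial power of $1+k$. Lemma 11 gives
$$
\|F_t(\pi')-F_t-D_t\|_F\le\big(C\sqrt k+(1+k)^C\rho^t\big)\Delta.
$$
Adding $\|D_t\|\le C\Delta$ finishes the proof. ∎

### A.5 Reduction by a direct summand

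**Proof of Proposition 3 and Theorem 4.** Write $\bar\pi=(\Sigma,\Gamma)$ and $G=\Gamma^\top\Gamma$. The errors are unchanged if we append zero outputs to both pairs, or apply common orthogonal changes of input and output coordinates. So we may assume that $\Gamma$ is $G^{1/2}$ followed by zero rows. We append the same number of zero rows to every cross-moment constructed below and omit them from the notation.

The recursion respects direct sums. It therefore suffices to find $\pi^\perp\in\mathcal P_\Lambda$ such that $\bar\pi\oplus\pi^\perp$ satisfies (9) in suitable coordinates. We then compare this pair with $\pi_n\oplus\pi^\perp$.

*An aligned pair.* Let $\nu=\delta_0/8$ and $q=\lceil\Lambda^2/\nu^2\rceil$. Fix a smooth real function $\chi$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}\chi(x-j)^2=1$. Put $f_j(x)=\chi(x/\nu^2-j)$. Let $V$ be the block column with blocks $f_0(G),\dots,f_q(G)$, so that $V^\top V=I$. Define
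$$
S_0=\bigoplus_{j=0}^q\Sigma,\qquad\Gamma_0=\bigoplus_{j=0}^qg_jI,\qquad g_j=\min\{\nu\sqrt j,\Lambda\}.
$$
The pair $\pi_0=(S_0,\Gamma_0)$ is aligned and lies in $\mathcal P_\Lambda$. If $x\in[0,\Lambda^2]$ and $f_j(x)\ne0$, then $|\sqrt x-g_j|\le\nu$. Hence $\sum_jf_j(G)^2(g_jI-G^{1/2})^2\preceq\nu^2I$, that is,
$$
\|\Gamma_0V-VG^{1/2}\|\le\nu.
$$

*The commutator.* The blocks of $S_0V-V\Sigma$ are $[\Sigma,f_j(G)]$. Writing $f_j(x)=\int\hat f_j(\omega)e^{i\omega x}d\omega$, we have
$$
[\Sigma,f_j(G)]=\operatorname{Re}\int i\hat f_j(\omega)\int_0^\omega e^{isG}[\Sigma,G]\,e^{i(\omega-s)G}\,ds\,d\omega,\qquad\int|\omega\hat f_j(\omega)|\,d\omega\le C.
$$
So $S_0V-V\Sigma$ is the image of $[\Sigma,G]=\Sigma[\Sigma,E^\top E]\Sigma$ under a linear map that is bounded by $C$ in both norms. Truncate the singular value decomposition of $[\Sigma,E^\top E]$ at $\delta$. This writes $S_0V-V\Sigma$ as a matrix of operator norm at most $C\delta$ plus a matrix of Frobenius norm at most $C\sqrt{k(\delta)}$.

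*The direct sum.* With $\Pi=I-VV^\top$, define
$$
\hat S=V\Sigma V^\top+\Pi S_0\Pi,\qquad\hat\Gamma=VG^{1/2}V^\top+\Pi\Gamma_0\Pi.
$$
This pair is orthogonally equivalent to $\bar\pi\oplus\pi^\perp$, where $\pi^\perp\in\mathcal P_\Lambda$ is the compression of $\pi_0$ to the range of $\Pi$. For symmetric $X_0,X$ and $R=X_0V-VX$, we have the identity
$$
X_0-VXV^\top-\Pi X_0\Pi=RV^\top+VR^\top\Pi.
$$
It gives $\|\hat\Gamma-\Gamma_0\|\le\delta_0/4$. It also gives $\hat S-S_0=X_1+X_2$ with $\|X_1\|\le C\delta$ and $\|X_2\|_F\le C\sqrt{k(\delta)}$. Taking symmetric parts, we may assume $X_1$ and $X_2$ are symmetric. Choose $\delta\ge c$ so that $\|X_1\|\le\delta_0/4$. Then (9) holds with $\pi^\circ=(S_0+X_1,\hat\Gamma)$ and $k=k(\delta)$.

Proposition 12 now gives both predictor bounds. The feature bounds follow from $B_{t+1}=\mathsf H(F_t)^{1/2}$, Lemma 8 and $B_0=I$. Enlarging $C$ only increases $k(1/C)$ and the right sides, so a single constant serves throughout the statements. ∎

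### A.6 Concentration

We use Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2). If the $\zeta_i$ are independent and centered with $\|\zeta_i\|_{\psi_1}\le K$, then with probability at least $1-2e^{-s}$,
$$
\Big|\sum_ia_i\zeta_i\Big|\le C_{\rm abs}K\big(\|a\|_2\sqrt s+\|a\|_\infty s\big).
$$

**Proof of Corollary 5.** Let $\Theta=\frac1n\sum_i(w_iw_i^\top-\mathbb E\,w_iw_i^\top)$. For fixed unit vectors $u,v$, Bernstein's inequality gives $|u^\top\Theta v|\le C(\sqrt{s/n}+s/n)$ with probability at least $1-2e^{-s}$. The norm of $\Theta$ is at most twice the maximum of this form over two $1/4$-nets, each with at most $9^{d+p}$ points. Take $s=6(d+p)+\log(1/\eta)$. Then $\Delta_n\le2\|\Theta\|\le C\alpha$ with probability at least $1-\eta/2$. Apply Theorem 4. ∎

**Proof of Corollary 6.** The Hessian $\mathcal H=\nabla^2J_{\bar\pi}(\bar F_\star)$ is self-adjoint and at least $\Lambda^{-1}$ for the Frobenius inner product. Define the linear response
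$$
Z=-\mathcal H^{-1}\big(\bar F_\star(S_n-\Sigma)-(\Gamma_n-E\Sigma)\big).
$$
For unit vectors $u,v$, we have $u^\top Zv=\langle A,\Theta\rangle$ for a deterministic symmetric $A$ with $\|A\|_F\le C$. Diagonalizing this Gaussian quadratic form writes it as $\frac1n\sum_{i,j}a_j(\zeta_{ij}^2-1)$, with independent standard normal $\zeta_{ij}$ and $\sum_ja_j^2\le C$. Bernstein's inequality and the same net argument give $\|Z\|+\Delta_n\le C\alpha$ with probability at least $1-\eta$.

Let $g=\nabla J_{\pi_n}(\bar F_\star+Z)$. In its expansion about $(\bar\pi,\bar F_\star)$, the constant and linear terms vanish. Lemma 8 gives $\|g\|\le C\alpha^2$. Moreover, $\bar F_\star+Z$ is exactly the endpoint of the pair $(S_n,\Gamma_n+g)$.

Apply Theorem 4 to this pair, with parameter $2\Lambda$ and with $\pi_n$ as the reference pair. Let $C_1$ be the resulting constant, and let $t\to\infty$. We obtain
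$$
\|F_\star-\bar F_\star-Z\|\le C\sqrt{1+k'}\,\alpha^2,
$$
where $k'$ is the misalignment rank of $\pi_n$ at threshold $1/C_1$. The commutators for $\pi_n$ and $\bar\pi$ differ by at most $C\alpha$ in operator norm. For $\alpha\le c$, Weyl's inequality gives $k'\le k(1/(2C_1))$. This proves the predictor bound, and Lemma 8 gives the feature bound. ∎

## Appendix B. Proof of the lower bound

**Roadmap.** Section B.1 rewrites the endpoint condition as a matrix equation. Sections B.2 and B.3 construct an exact solution and a distant approximate solution. Section B.4 turns the approximate solution into an endpoint, first by perturbing the moments and then by sampling.

In this appendix $\lambda=1$, and constants depend only on $\gamma$. A scalar added to a matrix stands for that multiple of $I$.

### B.1 The endpoint equation

Given $z_1,z_2,z_3>0$ and positive definite $r\times r$ matrices $G_1,G_2,G_3$, set
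$$
\Sigma=\bigoplus_{a=1}^3z_a^{-1}I_r,\qquad E=\big(G_1^{1/2}\ \ G_2^{1/2}\ \ G_3^{1/2}\big).\tag{11}
$$
Since $F\,\mathsf H(F)^{-1}=(FF^\top+\epsilon)^{-1/2}F$, the endpoint is characterized by
$$
F\Sigma+L^{-1}F=E\Sigma,\qquad L=(FF^\top+\epsilon)^{1/2}.
$$
For a given $L\succ0$, the first equation has the solution $F[L]$ with blocks $L(L+z_a)^{-1}G_a^{1/2}$. Put $z_0=0$ and $G_0=\epsilon I$. Then
$$
F[L]F[L]^\top+\epsilon=L\,\Psi(L)\,L,\qquad\Psi(L):=\sum_{a=0}^3(L+z_a)^{-1}G_a(L+z_a)^{-1}.\tag{12}
$$
So $F[L]$ is the endpoint whenever $\Psi(L)=I$.

**Proposition 13 (Two distant near-solutions).** *There are constants $\epsilon,z_1,z_2,z_3>0$ such that, for infinitely many $r$, there are symmetric $L\preceq L'$ and $G_1,G_2,G_3$, all with spectra in $[c,C]$, satisfying*
$$
\|L'-L\|\ge c,\qquad\Psi(L)=I,\qquad0\preceq I-\Psi(L')\preceq Cr^{-\gamma}I.
$$

### B.2 Cancellation on a tree

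Choose an integer $m\ge3$ with $\theta:=\sqrt{2/m}\le m^{-\gamma}$. Let $M=\operatorname{diag}(-1,\theta^2,\dots,\theta^2)$, of size $m+1$.

**Lemma 14 (A single block).** *There are positive definite $K,U$ with $KU+UK=M$.*

*Proof.* Use an orthonormal basis in which the first coordinate vector has all entries $(m+1)^{-1/2}$. In this basis $M_{ii}=\theta^2-(1+\theta^2)/(m+1)=1/(m+1)$. Put $K=\operatorname{diag}(q^i)$ and $U_{ij}=M_{ij}/(q^i+q^j)$. As $q\to\infty$, the matrix $K^{1/2}UK^{1/2}$ tends to $I/(2m+2)$. So $U\succ0$ for large $q$. ∎

Index coordinates by the complete $m$-ary tree of depth $\ell\ge2$. It has $r\le2m^\ell$ vertices, so $\theta^\ell\le Cr^{-\gamma}$. The *family* of a non-leaf vertex is that vertex followed by its children. The families of even-depth vertices are disjoint, and we complete them to a partition $\mathcal Q_1$ by adding singletons. The odd depths give a partition $\mathcal Q_2$ in the same way. The root and each leaf are singletons in exactly one partition, and there are no other singletons.

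For $a=1,2$, let $K_a,U_a$ be block diagonal with respect to $\mathcal Q_a$, with the following blocks:

- $(\theta^{-j}K,\ \theta^{3j}U)$ on the family of a vertex of depth $j$;
- $(\theta^{-j},\ \theta^{3j}/2)$ on a singleton of depth $j$.

Each $K_aU_a+U_aK_a$ is diagonal. A non-leaf vertex of depth $j$ receives $-\theta^{2j}$ from its own family and $+\theta^{2j}$ from its other block. A leaf receives $\theta^{2\ell}$ twice. With $\Pi$ the projection onto the leaves,
$$
\sum_{a=1}^2(K_aU_a+U_aK_a)=2\theta^{2\ell}\Pi.\tag{13}
$$

Let $D=\operatorname{diag}(\theta^{\operatorname{depth}(v)})$. Inspecting blocks shows that $K_aD$ and its inverse have norm at most $C$, and that $cD^{-1}\preceq K_a\preceq CD^{-1}$. Replacing $(K_a,U_a)$ by $(t_aK_a,U_a/t_a)$ preserves (13). We choose constants $t_1$ and then $t_2$ so that $K_1\succeq I$ and $\|K_1K_2^{-1}\|\le1/2$. In particular, $K_2\succeq2K_1$. Set
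$$
Y=(K_2-K_1)^{-1}=K_2^{-1}(I-K_1K_2^{-1})^{-1}.
$$
Then
$$
cD\preceq Y\preceq CD,\qquad\|D^{-1}Y\|+\|DY^{-1}\|\le C.\tag{14}
$$

### B.3 Proof of Proposition 13

We choose $\epsilon$ and $z_3$ last, and until then the constants do not depend on them. We use the submultiplicative norm $|X|=\|Y^{1/2}XY^{-1/2}\|$. For symmetric $X$, it satisfies $\|X\|\le|X|=\|Y^{-1/2}XY^{1/2}\|$.

*The two matrices.* Put $z_2=z_1+1$, and define $L$ and $L'=L+Y$ by
$$
L+z_a=Y^{1/2}(K_a-\tfrac12)Y^{1/2},\qquad L'+z_a=Y^{1/2}(K_a+\tfrac12)Y^{1/2}\qquad(a=1,2).\tag{15}
$$
The two values of $a$ are consistent because $Y^{1/2}(K_2-K_1)Y^{1/2}=I$. By (14), the positive definite matrices $Y^{1/2}(K_1\pm\frac12)Y^{1/2}$ and their inverses have $|\cdot|\le C$.

Fix a sufficiently small constant $z_1>0$. Then $L,L'\succ0$, and a Neumann series shows that $L$, $L'$ and their inverses have $|\cdot|\le C$. For large $z_3$, it also gives $|(L'+z_3)^{-1}|\le2/z_3$. By (14), $\|L'-L\|=\|Y\|\ge c$.

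We look for $G_a=(L+z_a)X_a(L+z_a)$, where $X_0=\epsilon L^{-2}$. Define
$$
R_a=(L'+z_a)^{-1}(L+z_a)=I-(L'+z_a)^{-1}Y,\qquad\mathcal S_a(X)=X-R_aXR_a^\top.
$$
Then
$$
\Psi(L)=\sum_{a=0}^3X_a,\qquad\Psi(L)-\Psi(L')=\sum_{a=0}^3\mathcal S_a(X_a).
$$

*The main terms.* For $a=1,2$ and a constant $c_2>0$, set
$$
X_a^\circ=c_2\,Y^{-1/2}(K_a+\tfrac12)U_a(K_a+\tfrac12)Y^{-1/2}.
$$
On a block of depth $j$, the product of the three middle factors has spectrum in $[c\theta^j,C\theta^j]$. By (14), we can fix $c_2$ so that $X_a^\circ\succeq cI$ and $|X_a^\circ|\le1/8$. By (15),
$$
\mathcal S_a(X_a^\circ)=c_2Y^{-1/2}(K_aU_a+U_aK_a)Y^{-1/2}.
$$
Since $Y\succeq c\theta^\ell I$, identity (13) gives
$$
0\preceq\mathcal S_1(X_1^\circ)+\mathcal S_2(X_2^\circ)\preceq C\theta^\ell I.\tag{16}
$$

*The correction.* Put $X_3^\circ=I-X_0-X_1^\circ-X_2^\circ$, and take
$$
X_1=X_1^\circ+Z,\qquad X_2=X_2^\circ,\qquad X_3=X_3^\circ-Z.
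$$
Then $\Psi(L)=I$ for every symmetric $Z$. In view of (16), it remains to find a small symmetric $Z$ with
$$
\mathcal S_1(Z)-\mathcal S_3(Z)=Q,\qquad Q:=-\mathcal S_0(X_0)-\mathcal S_3(X_3^\circ).\tag{17}
$$

For $A=(L'+z_a)^{-1}$ we have $\mathcal S_a(X)=AYX+XYA-AYXYA$. Hence, for symmetric $X$,
$$
\|Y^{-1/2}\mathcal S_a(X)Y^{-1/2}\|\le(2|A|+C|A|^2)\,|X|.
$$
With $\omega=\epsilon+1/z_3$, this gives $\|Y^{-1/2}QY^{-1/2}\|\le C\omega$.

Let $\zeta=z_3-z_1$, $P=(L+z_1)^{-1}$ and $P'=(L'+z_1)^{-1}$. Substitute $Z=PZ'P$ in (17), and multiply on the left and on the right by $(L'+z_3)/\zeta$. The equation becomes
$$
(P+\zeta^{-1})Z'(P+\zeta^{-1})-(P'+\zeta^{-1})Z'(P'+\zeta^{-1})=Q',
$$
where $Q'=\zeta^{-2}(L'+z_3)Q(L'+z_3)$. Since $|L'+z_3|\le C\zeta$, we have $\pm Q'\preceq C\omega Y$. The left side equals
$$
\mathcal L(Z'):=NZ'V+VZ'N,\qquad N=\tfrac12(P+P')+\zeta^{-1}\succeq cI,\qquad V=P-P'.
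$$
By (15) and $\|YK_1\|\le C$,
$$
V=Y^{-1/2}(K_1^2-\tfrac14)^{-1}Y^{-1/2}\succeq cY.
$$

Up to congruences of its argument and its value, $\mathcal L$ is the map $X\mapsto X\tilde V+\tilde VX$ with $\tilde V=N^{-1/2}VN^{-1/2}\succ0$. That map has the order-preserving inverse $X\mapsto\int_0^\infty e^{-s\tilde V}Xe^{-s\tilde V}ds$. So $\mathcal L^{-1}$ exists and preserves order. Since $\mathcal L(N^{-1})=2V$ and $\pm Q'\preceq C\omega V$, the solution satisfies $\pm Z'\preceq C\omega N^{-1}$. Thus $\|Z\|\le C\omega$.

Finally, fix $\epsilon$ and $1/z_3$ small enough that $X_1\succeq X_1^\circ/2$ and $X_3\succeq I/2$. These choices do not depend on $\ell$. The matrices $G_a$ then have spectra in $[c,C]$, and $I-\Psi(L')$ is the matrix in (16). ∎

### B.4 Proof of Theorem 7

By Lemma 8 and the identity $F_\star=\mathsf F_\pi(B_\star^2)$, any two pairs in $\mathcal P_{2\Lambda}$ satisfy
$$
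\big\|(F_\star F_\star^\top+\epsilon)^{1/2}-(\bar F_\star\bar F_\star^\top+\epsilon)^{1/2}\big\|\le C\|F_\star-\bar F_\star\|\le C'\big(\|B_\star-\bar B_\star\|+\Delta_n\big).\tag{18}
$$
So it suffices to make the left side at least $c$ while $\Delta_n\to0$ as $r\to\infty$.

**Part (a).** Take the population pair from (11) and Proposition 13. Obtain $\pi_n$ by replacing $G_3$ with
$$
G_3+(L'+z_3)\big(I-\Psi(L')\big)(L'+z_3).
$$
Since $G_3\succeq cI$, its square root changes by at most $Cr^{-\gamma}$. Hence $\Delta_n\le Cr^{-\gamma}$. For the new pair, $L'$ solves the endpoint equation exactly. The left side of (18) is therefore $\|L'-L\|\ge c$.

**Part (b).** Let $\tau=r^{-\gamma}$. Let $b$ be a constant to be chosen, and take $r$ large enough that $b\tau\le1/2$. With $\Sigma,E$ from (11), consider
$$
x=(u,w)\sim N(0,\Sigma\oplus I_{d-3r}),\qquad y=E_\tau u+\xi,\qquad E_\tau=\sqrt{1-b\tau}\,E,
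$$
where $\xi\sim N(0,\Omega)$ is independent of $x$. The population path does not depend on $\Omega$, and $\bar F_\star\bar F_\star^\top$ does not depend on $d$. For each $\hat L\in\{L,L'\}$, we will find $\Omega$ with $0\preceq\Omega\preceq CI$ such that
$$
F_\star F_\star^\top+\epsilon\to\hat L^2\tag{19}
$$
in probability, as $n,d\to\infty$ with $d/n\to\tau$ and $r$ fixed.

This suffices. One of $L,L'$ is at distance at least $c/2$ from $(\bar F_\star\bar F_\star^\top+\epsilon)^{1/2}$. Also, $\Delta_n\le C\sqrt\tau$ with probability tending to one, by Section A.6. So (18) gives (4) for large $r$.

*Ridge limits.* Let $A=\hat L^{-1}$, and let $\hat F=(\hat F_u,\hat F_w)$ solve $\hat FS_n+A\hat F=\Gamma_n$. Use output coordinates in which $A=\operatorname{diag}(a_i)$. Then row $i$ of $\hat F$ is a ridge fit with penalty $a_i$.

Let $X_u,X_w$ be the data matrices, with samples as columns. Let $\mathbf y_i$ be the row vector of $i$th responses, and put $\mathbf K=X_w^\top X_w/n$ and $\mathbf Q_i=a_i(\mathbf K+a_i)^{-1}$. Eliminating the $w$ coordinates gives
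$$
(\hat F_u)_i=\tfrac1n\mathbf y_i\mathbf Q_iX_u^\top\big(\tfrac1nX_u\mathbf Q_iX_u^\top+a_i\big)^{-1},\qquad(\hat F_w)_i=\tfrac1n\big(\mathbf y_i-(\hat F_u)_iX_u\big)(\mathbf K+a_i)^{-1}X_w^\top.
$$

By the theorem of Marchenko and Pastur (1967), the spectral distribution of $\mathbf K$ converges weakly in probability to $(1-\tau)\delta_{\{0\}}+\tau\mu$. Here $\mu$ is a probability measure on $[(1-\sqrt\tau)^2,(1+\sqrt\tau)^2]$. The vectors $(u,y)$ are i.i.d. across samples, have fixed dimension, and are independent of $\mathbf K$. Let $\mathbf v,\mathbf v'$ be two of their coordinate rows, and let $\varphi$ be bounded and continuous on $[0,\infty)$. Conditionally on $\mathbf K$, the form $\frac1n\mathbf v\varphi(\mathbf K)\mathbf v'^\top$ has mean $\mathbb E[v_1v_1']\cdot\frac1n\operatorname{tr}\varphi(\mathbf K)$ and variance $O(1/n)$.

It follows that, in probability,
$$
\hat F_u\to F_u,\qquad\hat F_w\hat F_w^\top\to\tau\,\mathcal N(\Omega+\Xi).\tag{20}
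$$
Here $F_u$ is the solution of
$$
F_u\Sigma+A\,\psi(A)^{-1}F_u=E_\tau\Sigma,\qquad\psi(a)=1-\tau\int\frac{s}{s+a}\,d\mu(s),
$$
and
$$
\Xi=(E_\tau-F_u)\Sigma(E_\tau-F_u)^\top,\qquad\mathcal N(X)=\int s\,(s+A)^{-1}X(s+A)^{-1}\,d\mu(s).
$$
None of $F_u$, $\Xi$, $\mathcal N$ depends on $\Omega$.

*Choice of the noise.* In this step, $O(\cdot)$ refers to the operator norm, with constants independent of $r$ and $b$. Since $\psi(A)=I+O(\tau)$, solving block by block gives $F_u=\sqrt{1-b\tau}\,\big(F[\hat L]+O(\tau)\big)$. By (12) and Proposition 13,
$$
\hat L^2-\epsilon-F_uF_u^\top=b\tau(\hat L^2-\epsilon)+O(\tau),\qquad\Xi=O(1).
$$
We also have $\hat L^2-\epsilon\succeq cI$. For $L$ this holds because $L^2-\epsilon=F[L]F[L]^\top$. It then holds for $L'$ because $\lambda_{\min}(L')\ge\lambda_{\min}(L)$.

The support of $\mu$ is within $3\sqrt\tau$ of $1$. So for large $r$ the map $\mathcal N$ is invertible, and
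$$
\mathcal N^{-1}(X)=(I+A)X(I+A)+O(\sqrt\tau\,\|X\|).
$$
In particular, $cI\preceq\mathcal N^{-1}(\hat L^2-\epsilon)\preceq CI$. Define
$$
\Omega=\tau^{-1}\mathcal N^{-1}\big(\hat L^2-\epsilon-F_uF_u^\top\big)-\Xi=b\,\mathcal N^{-1}(\hat L^2-\epsilon)+O(1).
$$
A sufficiently large constant $b$ gives $0\preceq\Omega\preceq CI$ for both choices of $\hat L$. We then fix $\Lambda$ large enough to cover all these models. By (20), $\hat F\hat F^\top+\epsilon\to\hat L^2$.

*Passing to the endpoint.* We have
$$
\nabla J_{\pi_n}(\hat F)=\big((\hat F\hat F^\top+\epsilon)^{-1/2}-\hat L^{-1}\big)\hat F.
$$
Since $r$ is fixed, $\|\hat F\|_F$ is bounded in probability. So this gradient tends to zero in Frobenius norm. With probability tending to one, $J_{\pi_n}$ is $(2\Lambda)^{-1}$-strongly convex. Therefore $\|F_\star-\hat F\|_F\to0$ in probability, which proves (19). ∎
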